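# End-to-End Contrastive Learning Does Not Need Over-Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing convergence guarantees for deep contrastive learning need networks whose width is a large polynomial in the number $n$ of data points. We prove that the width need not grow with $n$. Consider two independently initialized deep ReLU encoders, $\delta$-separated unit inputs, and instance discrimination with $k$ negatives. If the width and output dimension are polynomial in the input dimension, the depth, $1/\delta$ and $\log(k/\varepsilon)$, then end-to-end training brings the loss below $\varepsilon$, in a number of steps that is also independent of $n$. This holds for full and stochastic gradients and for every ratio of the two step sizes. On quantized inputs it gives a distribution-free, polynomial-time guarantee for the population loss. Even after linearizing both networks, the problem is a non-convex factorization of rank far below $n$. We control it through an indefinite orthogonal symmetry of the simultaneous updates.

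## 1 Introduction

Contrastive learning trains a query encoder $f^q$ and a key encoder $f^k$ so that each query picks its own key from a list of candidates (Wu et al., 2018; He et al., 2020). In *instance discrimination*, the correct key encodes the same input as the query, and the loss is

$$
\mathcal L=\mathbb E\,\log\Big(1+\sum_{s=1}^k\exp\big(f^q(x)^\top(f^k(x_s^-)-f^k(x))\big)\Big), \tag{1.1}
$$

where $x_1^-,\dots,x_k^-$ are other data points.

Wen (2020) analyzed gradient descent on (1.1) for two deep ReLU encoders updated simultaneously. The data are assumed only to be $n$ unit vectors at mutual distance at least $\delta$. The conclusion is approximate stationarity, at a width growing like $n^{15}$ and after a number of steps growing like $n^{10}$.

These assumptions come from supervised learning. There, a width polynomial in $n$ is unavoidable, because the network may have to store $n$ arbitrary labels. In (1.1), the same assumptions already supply a solution:

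$$
x_i^\top(x_i-x_j)=\tfrac12\|x_i-x_j\|_2^2\ge\delta^2/2 .
$$

Two copies of the identity map therefore rank every pair correctly, and nothing has to be stored. This suggests a question: *does end-to-end contrastive training need more parameters as the data set grows?*

The existence of a small solution does not settle this. The encoders start as unrelated random functions, and each supplies moving targets for the other. Linearizing the networks leaves a non-convex problem, since the scores are products of their outputs. When the output dimension is below $n$, the Gram matrix of the keys is singular, and training could in principle erase the directions it later needs.

We show that the answer is no. Our contributions are as follows.

- Under the same two assumptions, end-to-end training reaches arbitrarily small loss, with bounds on the width, output dimension and number of steps that do not involve $n$ (Theorem 4.1).
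- The result covers sampled anchors and sampled negatives, which Wen (2020) leaves aside. It yields a polynomial-time population guarantee for every distribution on quantized inputs (Corollary 4.2).
- For general positive pairs, such as augmentations, width polylogarithmic in $n$ suffices under a tangent-kernel margin condition (Theorem 4.4).

## 2 Related Work

### Unsupervised Contrastive Learning

The closest result is that of Wen (2020), whose architecture and initialization we use. It makes the gradient with respect to the outputs at most $\varepsilon$ on average over $\Theta(n^{10}L^2k\delta^{-3}\varepsilon^{-4})$ steps. It requires width $\tilde\Omega(n^{15}L^{12}\delta^{-5}\varepsilon^{-2})$, where $L$ is the depth.

Merad et al. (2020) reach loss $\varepsilon$ with a shared encoder of width $\mathrm{poly}(n,L,1/\delta)\,d/\varepsilon$, where $d$ is the output dimension. They assume that output norms stay bounded above and below during training. Anil et al. (2024) study when the tangent kernel of a contrastive model stays nearly constant. Wen and Li (2021) and Ren and Li (2023) analyze shallow encoders under specific generative models. We know of no earlier convergence guarantee for deep contrastive encoders on arbitrary separated data with fewer parameters than data points.

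### Optimization of Deep Learning

For supervised classification, polylogarithmic width suffices under a tangent-kernel margin assumption (Ji and Telgarsky, 2020; Chen et al., 2021). We borrow this kind of margin, and the use of the loss derivative to measure progress. Those proofs rely on convexity of the linearized problem, which fails here.

Gradient flow on a matrix factorization conserves the imbalance between the factors (Arora et al., 2018; Du et al., 2018). Min et al. (2021) and Zhang and Peyré (2026) use conservation laws to prove global convergence of two-layer linear networks under spectral conditions on the initialization. Our Lemma C.1(a) is an instance of that idea. The new step is to transfer such a bound, with only polynomial loss, to factors whose rank is too small to satisfy it. Ye and Du (2021) and Stöger and Soltanolkotabi (2021) treat low-rank factors for squared losses and small initialization.

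We take estimates for networks near initialization from Allen-Zhu et al. (2019), Arora et al. (2019) and Cao and Gu (2019). Our kernel comparison uses the arc-cosine kernel and its power series (Cho and Saul, 2009; Daniely et al., 2016). It also uses the Hadamard-power method for eigenvalue bounds (Oymak and Soltanolkotabi, 2020; Nguyen et al., 2021).

## 3 Preliminaries

### 3.1 Notations

The data set is $S=\{x_1,\dots,x_n\}\subset\mathbb R^{\mathfrak b}$, with $n\ge2$, and $X$ is the matrix with rows $x_i^\top$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the spectral norm, Frobenius norm and trace inner product. We also use four other norms:

- $|B|_\infty$ is the largest absolute entry of $B$;
- $|B|_1$ is the sum of its absolute entries;
- $\|B\|_{\infty\to\infty}$ is the largest $\ell_1$ norm of a row;
- $\|B\|_{\rm row}$ is the largest $\ell_2$ norm of a row.

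The following elementary inequalities are used without comment:

$$
\begin{gathered}
\|BB'\|_{\infty\to\infty}\le|B|_\infty|B'|_1,\qquad |BB'|_1\le|B|_1\|B'\|_{\infty\to\infty},\qquad \|BB'\|_{\rm row}\le\|B\|_{\infty\to\infty}\|B'\|_{\rm row},\\
|BB'B^\top|_\infty\le\|B\|_{\infty\to\infty}^2|B'|_\infty,\qquad |BB'B''|_\infty\le|B|_\infty|B'|_1|B''|_\infty .
\end{gathered}
$$

The symbols $O$ and $\Omega$ hide only universal constants.

### 3.2 Problem Setup

**Definition 3.1 (Networks and Initialization).** Let $L\ge2$, and let $\sigma$ be the ReLU, with $\sigma'(0)=0$. The encoders are

$$
f^q_W(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_0x)),\qquad f^k_\theta(x)=\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_0x)),
$$

with hidden width $m$ and output dimension $d$. All initial entries are independent. They are $\mathcal N(0,2/m)$ in layers $0,\dots,L-1$ and $\mathcal N(0,1/d)$ in layer $L$. The rows of $Q,K\in\mathbb R^{n\times d}$ are the outputs of the two encoders on $S$.

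**Definition 3.2 (Contrastive Loss).** A *tuple* $(i;j_0,\dots,j_k)$ of indices consists of an anchor $i$, a positive $j_0$ and $k\ge1$ negatives. A *task* is a distribution $\mathcal D$ on tuples. Its loss is $\mathcal L_{\mathcal D}(W,\theta)=F_{\mathcal D}(QK^\top)$, where

$$
F_{\mathcal D}(M)=\mathbb E_{\mathcal D}\log\Big(1+\sum_{s=1}^k e^{M_{ij_s}-M_{ij_0}}\Big).
$$

It is an *instance discrimination task* if always $j_0=i$ and $j_1,\dots,j_k\ne i$.

*Remark.* A uniform anchor with a uniform $k$-subset of the remaining points gives the loss $L_S$ of Wen (2020).

**Algorithm 1 (End-to-end training).** Fix step sizes $\eta,\gamma>0$. For $t=0,\dots,T-1$, independently draw a *batch* $\mathcal D_t$, meaning a random distribution on tuples with $\mathbb E\mathcal D_t=\mathcal D$. Then update

$$
W^{(t+1)}=W^{(t)}-\eta\nabla_W\mathcal L_{\mathcal D_t}(W^{(t)},\theta^{(t)}),\qquad
\theta^{(t+1)}=\theta^{(t)}-\gamma\nabla_\theta\mathcal L_{\mathcal D_t}(W^{(t)},\theta^{(t)}).
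$$

*Remark.* Taking $\mathcal D_t=\mathcal D$ gives the algorithm of Wen (2020). Taking the empirical distribution of one or more sampled tuples gives stochastic gradient descent.

We measure the step sizes by

$$
h=\lambda\max(\eta,\gamma),\qquad\text{where }\lambda=\frac{mL}{2d}.
$$

**Definition 3.3 (Kernels).** Let $\psi(z)=\frac1\pi\big(\sqrt{1-z^2}+(\pi-\arccos z)z\big)$. Let $\psi_l$ be its $l$-fold iterate, with $\psi_0(z)=z$, and put

$$
\vartheta(z)=\frac1L\sum_{l=0}^{L-1}\psi_l(z)\prod_{j=l}^{L-1}\psi'(\psi_j(z)).
$$

The *output covariance* is $\Sigma_{ij}=\psi_L(x_i^\top x_j)$, and the *tangent kernel* is $\Theta_{ij}=\vartheta(x_i^\top x_j)$. Both matrices are positive semidefinite with unit diagonal.

### 3.3 Assumptions

Both assumptions are in force throughout.

**Assumption 1 (Normalization).** $\|x_i\|_2=1$ for all $i$.

**Assumption 2 (Non-degeneracy).** For some $\delta\in(0,1]$, we have $\|x_i-x_j\|_2\ge\delta$ whenever $i\ne j$.

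*Remark.* A volume comparison gives $n\le(3/\delta)^{\mathfrak b}$. Already for $\delta=1$, the assumptions allow $n=e^{\Omega(\mathfrak b)}$.

## 4 Main Theory

**Theorem 4.1.** There is a universal constant $c$ with the following property. Let $\mathcal D$ be any instance discrimination task, let $T\ge1$ and $p\in(0,1)$, and put

$$
P=\frac{\mathfrak bL\log(ekT)}{\delta p}.
$$

Suppose that

$$
d\ge P^c,\qquad m\ge d^c,\qquad h\le P^{-c}. \tag{4.1}
$$

Then, outside a set of initializations of probability at most $e^{-P}$, Algorithm 1 satisfies

$$
\mathcal L_{\mathcal D}(W^{(T)},\theta^{(T)})\le\frac{P^c}{hT} \tag{4.2}
$$

with probability at least $1-p$ over the batches.

For full gradients the batches are deterministic, so we may take $p=1/2$, and (4.2) holds for every good initialization. The ratio $\eta/\gamma$ is unrestricted.

For example, fix $L$ and $\delta$, and let $n=e^{\Omega(\mathfrak b)}$. Networks with $\mathrm{polylog}(n)$ parameters bring $L_S$ below any fixed constant in $\mathrm{polylog}(n)$ steps. In $n^2\,\mathrm{polylog}(n)$ steps, they bring it below $n^{-2}\log2$. At that point every query ranks its own key above all the others.

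The set $S$ may also be the entire input domain.

**Corollary 4.2 (Distribution-Free Learning).** Let the inputs be normalizations of nonzero vectors in $\{-B,\dots,B\}^{\mathfrak b}$. Let $\mathcal D$ be any instance discrimination task on this domain, and let $\varepsilon,p\in(0,1)$. Run Algorithm 1 with one fresh tuple per step. There are choices of $m,d,T$ and the step sizes, not depending on $\mathcal D$, with

$$
m,\ d,\ \varepsilon T\le\mathrm{poly}\big(\mathfrak b,B,L,1/p,\log(ek/\varepsilon)\big),
$$

for which the final population loss is at most $\varepsilon$ with probability at least $1-p$.

Both results follow from a theorem on general positive pairs.

**Definition 4.3 (Margin).** A task has *margin* $\nu\in(0,1]$ if some matrix $M^*=\Theta^{1/2}V\Theta^{1/2}$ with $\|V\|_F\le1$ satisfies $M^*_{ij_0}-M^*_{ij_s}\ge\nu$ for every tuple in its support and every $s\ge1$.

**Theorem 4.4.** For a suitable universal constant $c$, Theorem 4.1 holds for every task with margin $\nu$, with $P$ replaced by any number

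$$
P\ge\frac{L\log(en)\log(ekT)}{\delta\nu p}.
$$

*Remark.* Some condition on the positives is necessary. Take $k=1$, choose the anchor uniformly from $x_3,\dots,x_n$, and let an arbitrary label of the anchor decide which of $x_1,x_2$ is positive and which is negative. A loss below $n^{-1}\log2$ forces the scalar network $x\mapsto f^q(x)^\top(f^k(x_1)-f^k(x_2))$ to fit all the labels. ReLU networks with $w$ weights have VC dimension $O(wL\log w)$ (Bartlett et al., 2019). Handling every labeling therefore takes $\tilde\Omega(n/L)$ weights.

*Remark.* Our exponent $c$ is large, and we have not optimized it. We also require $d\ge P^c$, whereas the stationarity result of Wen (2020) needs only $d=\Omega(\log^2m)$.

### 4.1 Main Technical Lemmas

The first lemma compares the two kernels, losing only a polylogarithmic factor in $n$.

**Lemma 4.5 (Kernel Comparison).** Let $r_0=\lceil8\delta^{-2}\log n\rceil$ and $\rho=1/(140L^4(r_0+1)^3)$. Then

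$$
\Theta\succ0,\qquad \Theta\succeq(L+1)^{-5}XX^\top,\qquad \Sigma\succeq\rho\,\Theta .
$$

The other two lemmas are in the setting of Theorem 4.4. Define

$$
\begin{gathered}
\Lambda=1+\log(k(1+T)),\qquad \kappa=\rho\nu^2,\qquad u=1+\frac{8\Lambda^2}{\kappa p},\\
\Gamma=1+8u\Big(2+\frac{8(\Lambda u+1)}{\rho}\Big),\qquad \zeta=\frac{\kappa}{10^5u\Gamma^4},\qquad \chi=136\,\zeta u\Gamma^3 .
\end{gathered} \tag{4.3}
$$

Each of $\Lambda,1/\kappa,u,\Gamma,1/\zeta$ is at most $P^{O(1)}$, so (4.1) gives $h\le\zeta$ when $c$ is large. Call the initialization *good* if it satisfies the conclusions of Lemma B.1 with accuracy $\zeta$ and radius parameter $R=9\Gamma u$.

At step $t$, let $F_t$ be the loss on $\mathcal D$, and let $\hat F_t$ be the loss on $\mathcal D_t$. Let $\bar\mu_t$ and $\mu_t$ be the mean softmax probability assigned to the negatives under $\mathcal D$ and $\mathcal D_t$, respectively. Put

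$$
u_t=h\sum_{s<t}\mu_s .
$$

We write $\mathbb E_t$ for expectation given the initialization and $\mathcal D_0,\dots,\mathcal D_{t-1}$.

**Lemma 4.6 (No Collapse).** Suppose that the initialization is good, $t\le T$ and $u_t\le u$. Then all rows of $Q_t$ and $K_t$ have norm at most $3\Gamma$. There are matrices $C_t^q,C_t^k\succeq\rho\Theta$, determined before step $t$, such that

$$
|Q_tQ_t^\top-C_t^q|_\infty\le\chi,\qquad |K_tK_t^\top-C_t^k|_\infty\le\chi .
$$

Moreover,

$$
h\sum_{s<t}\hat F_s\le\Lambda u_t+1. \tag{4.4}
$$

**Lemma 4.7 (Descent).** Suppose that the initialization is good, $t<T$ and $u_t\le u-1$. Then

$$
\mathbb E_tF_{t+1}\le F_t-\tfrac12\kappa h\bar\mu_t^2 .
$$

## 5 Proof Techniques

### 5.1 Key Facts

Fix a distribution on tuples, with loss $F$, and a score matrix $M$. For a given tuple, put $z_s=M_{ij_s}-M_{ij_0}$ and $w_s=e^{z_s}/(1+\sum_{r=1}^ke^{z_r})$. Define

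$$
G=-\nabla F(M)=\mathbb E\sum_{s=1}^kw_s\,e_i(e_{j_0}-e_{j_s})^\top,\qquad \mu=\mathbb E\sum_{s=1}^kw_s\le1 .
$$

**Fact 1.** The following hold.

(a) $|G|_1\le2\mu$.

(b) If $|\Delta|_\infty\le\frac12$, then $F(M+\Delta)\le F(M)-\langle G,\Delta\rangle+4\mu|\Delta|_\infty^2$.

(c) For every real $y$, we have $F(M)+\langle G,M\rangle\le y\mu+ke^{-y}$.

(d) If the distribution has margin $\nu$, then $\|\Theta^{1/2}G\Theta^{1/2}\|_F\ge\nu\mu$.

*Proof.* Part (a) is immediate. Let $g(z)=\log(1+\sum_se^{z_s})$. If all $|z'_s|\le1$, then

$$
g(z+z')-g(z)=\log\Big(1+\sum_sw_s(e^{z'_s}-1)\Big)\le\sum_sw_s\big(z'_s+z_s'^2\big).
$$

This gives (b), since the increments satisfy $|z'_s|\le2|\Delta|_\infty$. Convexity gives $g(z)+\sum_sw_s(-y-z_s)\le g(-y\mathbf 1)\le ke^{-y}$, and averaging proves (c). For (d), note that $\langle\Theta^{1/2}G\Theta^{1/2},V\rangle=\langle G,M^*\rangle\ge\nu\mu$. ∎

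Below, $G_t$ and $\bar G_t$ denote this matrix for $\mathcal D_t$ and $\mathcal D$, evaluated at $M_t=Q_tK_t^\top$.

### 5.2 Proof Overview of Technical Lemmas

Put $\alpha=\lambda\eta/h$ and $\beta=\lambda\gamma/h$, so that $\max(\alpha,\beta)=1$. Define

$$
\mathbf Y_t=\begin{pmatrix}Q_t\\K_t\end{pmatrix},\quad
\mathbf H=\begin{pmatrix}\alpha\Theta&0\\0&\beta\Theta\end{pmatrix},\quad
\mathbf G_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix},\quad
\mathbf\Sigma=\begin{pmatrix}\Sigma&0\\0&\Sigma\end{pmatrix},\quad
\mathbf J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
$$

Near initialization, one training step is approximately multiplication of $\mathbf Y_t$ by $\mathbf R_t=\exp(h\mathbf H\mathbf G_t)$. We apply these same matrices to the full-rank covariance $\mathbf\Sigma$:

$$
\mathbf U_{t,s}=\mathbf R_{t-1}\cdots\mathbf R_s,\qquad \mathbf C_t=\mathbf U_{t,0}\mathbf\Sigma\mathbf U_{t,0}^\top, \tag{5.1}
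$$

where $\mathbf U_{t,t}=I$. The diagonal blocks of $\mathbf C_t$ are the matrices $C_t^q,C_t^k$ of Lemma 4.6.

**No collapse.** The matrix $\mathbf G_t$ anticommutes with $\mathbf J$. After a change of basis, $\mathbf U_{t,0}$ therefore lies in the indefinite orthogonal group $\mathrm O(n,n)$. This forces $C_t^q,C_t^k\succeq\rho\Theta$, whatever the gradients are.

**Low rank.** If $d<n$, the actual Gram matrices cannot dominate $\rho\Theta$. By Fact 1(a), entrywise closeness to $\mathbf C_t$ is enough. At initialization this holds with $d$ logarithmic in $n$, as in the lemma of Johnson and Lindenstrauss (1984).

Training multiplies the initial error by at most $\|\mathbf U_{t,0}\|_{\infty\to\infty}^2$. Bounding each factor separately gives $e^{O(u_t)}$, which would require an exponentially large $d$. We use the group structure again. A matrix in $\mathrm O(n,n)$ has the same spectral norm as its inverse, and this norm is controlled by a potential that grows at most linearly in $u_t$. The result is a polynomial bound.

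### 5.3 Proof Sketch of Theorem 4.4

Sum Lemma 4.7 with weights $1+ht$, and use (4.4) to bound the resulting sum of losses. Cauchy–Schwarz then bounds the square of $\mathbb E u_t$ by a linear function of $\mathbb E u_t$, for the suitably stopped process. Hence $u_t$ stays below $u-1$ with high probability, and both lemmas remain valid until time $T$. The same inequality bounds $(1+hT)F_T$. Appendix A gives the details.

## 6 Conclusion and Future Work

For instance discrimination on separated unit vectors, the size of the encoders need not depend on the size of the data set. The pairing supplies a margin, and the symmetry of the simultaneous updates preserves enough of the random initialization to use it.

Our analysis stays near initialization and makes no claim about downstream tasks. Two further questions remain open.

- Can $d$ be reduced to $O(\delta^{-2}\log n)$ while keeping the width independent of $n$?
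- Can Assumption 2 be removed from Theorem 4.4? It is used there only to compare $\Sigma$ with $\Theta$ and to invert $\Theta$.

# Appendix

## A Proof of the Main Theorems

### A.1 Proof of Theorem 4.4

Apply Lemma B.1 with $p_0=e^{-P}$. Since $\log(n/p_0)\le2P$ and $R,1/\zeta\le P^{O(1)}$, its hypotheses follow from (4.1) when $c$ is large. Fix a good initialization. Then $|M_0|_\infty\le\zeta$, so

$$
F_0\le\log(1+k)+2\zeta\le\Lambda .
$$

Let $\tau$ be the smaller of $T$ and the first $t$ with $u_t>u-1$. The event $\{t<\tau\}$ is determined before step $t$. Also $u_\tau\le u$, because $h\mu_t\le1$. Put

$$
\bar u=\mathbb Eu_\tau=\mathbb E\sum_{t<\tau}h\bar\mu_t .
$$

On $\{t<\tau\}$, Lemma 4.7 gives

$$
\mathbb E_t\big[(1+h(t+1))F_{t+1}\big]-(1+ht)F_t\le hF_t-\tfrac\kappa2h(1+h(t+1))\bar\mu_t^2 .
$$

We sum over $t<\tau$ and take expectations. Unbiasedness and (4.4) give

$$
\mathbb E\sum_{t<\tau}hF_t=\mathbb E\sum_{t<\tau}h\hat F_t\le\Lambda\bar u+1 .
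$$

Since $\sum_{t<T}h/(1+h(t+1))\le\log(1+hT)\le\Lambda$, Cauchy–Schwarz gives

$$
\bar u^2\le\Lambda\,\mathbb E\sum_{t<\tau}h(1+h(t+1))\bar\mu_t^2 .
$$

Combining these bounds,

$$
\mathbb E[(1+h\tau)F_\tau]+\frac{\kappa\bar u^2}{2\Lambda}\le\Lambda(\bar u+2). \tag{A.1}
$$

Either $\bar u\le2$, or the right side of (A.1) is at most $2\Lambda\bar u$. In both cases $\bar u\le4\Lambda^2/\kappa$. Hence $\mathbb E[(1+h\tau)F_\tau]\le6\Lambda^3/\kappa$.

Markov's inequality gives $\mathbb P(\tau<T)\le\bar u/(u-1)\le p/2$. A second application shows that, with probability at least $1-p$,

$$
\tau=T\qquad\text{and}\qquad F_T\le\frac{12\Lambda^3}{\kappa p(1+hT)}\le\frac{P^c}{hT}. \qquad∎
$$

### A.2 Proof of Theorem 4.1 and Corollary 4.2

Let $c_1=(L+1)^{-5}$ and

$$
V=c_1\mathfrak b^{-1/2}\,\Theta^{-1/2}XX^\top\Theta^{-1/2}.
$$

This matrix has rank at most $\mathfrak b$, and Lemma 4.5 gives $\|V\|_2\le\mathfrak b^{-1/2}$. So $\|V\|_F\le1$. The corresponding $M^*=c_1\mathfrak b^{-1/2}XX^\top$ shows that every instance discrimination task has margin

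$$
\nu=\frac{\delta^2}{2\sqrt{\mathfrak b}\,(L+1)^5}.
$$

Also $\log n\le\mathfrak b\log(3/\delta)$. A fixed power of the number $P$ in Theorem 4.1 is therefore admissible in Theorem 4.4. This proves Theorem 4.1.

For the corollary, non-parallel integer vectors $a,a'$ satisfy $\|a\|^2\|a'\|^2-(a^\top a')^2\ge1$. The sine of their angle is thus at least $1/(B^2\mathfrak b)$, and so is the distance between their normalizations. Assumption 2 therefore holds on the whole domain with $\delta=1/(B^2\mathfrak b)$.

Apply Theorem 4.1 with $p/2$ in place of $p$, with $h=P^{-c}$, and with $T\ge P^{2c}/\varepsilon$. Since $P$ depends only logarithmically on $T$, this inequality has a solution of the stated size. Finally, $e^{-P}\le1/P\le p/2$. ∎

## B Auxiliary Lemmas

### B.1 Proof of Lemma 4.5

**Step 1: the slope at zero.** We claim that $\psi_l'(0)\ge(l+1)^{-4}$. Put $y_j=1-\psi_j(0)\in(0,1]$. We have $\psi'(z)=1-\frac1\pi\arccos z$, and

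$$
\sqrt{2y}\le\arccos(1-y)\le\tfrac\pi2\sqrt y\qquad(0\le y\le1).
$$

Hence

$$
y_{j+1}=\int_0^{y_j}\psi'(1-y)\,dy\le y_j(1-0.3\sqrt{y_j}).
$$

This gives $y_{j+1}^{-1/2}\ge y_j^{-1/2}+0.15$, so $\sqrt{y_j}\le1/(1+0.15j)$. Therefore $\psi'(\psi_j(0))\ge1-\frac12\sqrt{y_j}\ge\frac{j+4}{j+8}$. By the chain rule,

$$
\psi_l'(0)\ge\prod_{j=4}^{7}\frac{j}{l+j}\ge(l+1)^{-4}.
$$

**Step 2: the coefficients.** Write $\psi(z)=\sum_ra_rz^r$. Integrating $\psi'=\frac12+\frac1\pi\arcsin$ gives

$$
a_0=\frac1\pi,\qquad a_1=\frac12,\qquad a_{2j+2}=\frac{\binom{2j}{j}4^{-j}}{\pi(2j+1)(2j+2)},
$$

and the other coefficients vanish. Since $\binom{2j}j4^{-j}\ge1/(2j+1)$, we have $a_r\ge1/(\pi(r+1)^3)$ for every even $r$.

Coefficientwise, $\psi_2\ge\frac12\psi+\frac1{2\pi}\psi^2$. Its $r$-th coefficient is therefore at least $a_r/2$ for even $r$, and at least $a_{r-1}/(2\pi)$ for odd $r$. Both bounds are at least $1/(20(r+1)^3)$. Also $\psi_L\ge\psi_{L-2}'(0)\,\psi_2$ coefficientwise. Thus

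$$
[z^r]\,\psi_L\ge\frac1{20L^4(r+1)^3}\qquad(r\ge0). \tag{B.1}
$$

The coefficients of $\vartheta$ are nonnegative and sum to $\vartheta(1)=1$. Its $l=0$ term is $z\psi_L'(z)/L$, and its $l=1$ term is positive at zero. So all its coefficients are positive, and the linear one is at least $(L+1)^{-5}$.

**Step 3: Hadamard powers.** Let $B_r$ have entries $(x_i^\top x_j)^r$, with $B_0$ the all-ones matrix. Each $B_r$ is positive semidefinite by the Schur product theorem. Step 2 then gives $\Theta\succeq(L+1)^{-5}XX^\top$.

Put $B_*=\sum_{r\le r_0}B_r$. The matrix with entries $((1+x_i^\top x_j)/2)^{r_0}$ is a convex combination of $B_0,\dots,B_{r_0}$. It has unit diagonal and off-diagonal entries in $[0,n^{-2}]$. By Gershgorin's theorem, $B_*\succeq I/2$. In particular, $\Theta\succ0$.

Now let $r>r_0$ and fix $i$. At most one data point lies at distance less than $\delta/2$ from $-x_i$. Every other $x_j\ne x_i$ satisfies $|x_i^\top x_j|\le1-\delta^2/8$. So each absolute row sum of $B_r$ is at most $2+ne^{-r_0\delta^2/8}\le3$, and $B_r\preceq3I$. It follows that

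$$
\Theta\preceq B_*+3I\preceq7B_* .
$$

By (B.1), $\Sigma\succeq B_*/(20L^4(r_0+1)^3)\succeq\rho\Theta$. ∎

### B.2 The Networks Near Initialization

Let $\Phi_i(W)$ be the Jacobian of $f_W(x_i)$ with respect to all the weights.

**Lemma B.1.** There is a universal constant $c_0$ with the following property. Let $\zeta,p_0\in(0,\frac12)$ and $R\ge1$, and suppose that

$$
d\ge c_0\zeta^{-2}\log(n/p_0),\qquad m\ge\big(dLR\log(n/p_0)/\zeta\big)^{c_0}.
$$

With probability at least $1-p_0$, the following hold.

(a) $|\mathbf Y_0\mathbf Y_0^\top-\mathbf\Sigma|_\infty\le\zeta$.

(b) For either encoder, all $i$, and all $W,W'$ within Frobenius distance $R/\sqrt\lambda$ of its initialization,

$$
\|f_{W'}(x_i)-f_W(x_i)-\Phi_i(W)(W'-W)\|_2\le\zeta\sqrt\lambda\,\|W'-W\|_F .
$$

(c) For all such $W$ and all $i,j$,

$$
\|\Phi_i(W)\Phi_j(W)^\top-\lambda\Theta_{ij}I_d\|_2\le\zeta\lambda .
$$

We use three published results, stated in our normalization for fixed unit inputs $x,x'$. At initialization, let $\mathbf h_l(x)$ be the output of hidden layer $l$, with $\mathbf h_{-1}(x)=x$, and let $D_l$ be its diagonal activation matrix. Put $\mathbf h=\mathbf h_{L-1}$. Let $\Psi(x)$ be the Jacobian of $\mathbf h(x)$ with respect to $W_0,\dots,W_{L-1}$.

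**(I)** (Cao and Gu, 2019, Lemma 4.1.) Let $g_V(x)=\sqrt m\,V_L\sigma(\cdots\sigma(V_0x))$ be a scalar network, initialized with $\mathcal N(0,2/m)$ hidden entries and $\mathcal N(0,1/m)$ output entries. Let $\omega$ be at most a small constant times $L^{-6}(\log m)^{-3/2}$. With probability $1-O(L^2)e^{-\Omega(m\omega^{2/3}L)}$, all $V,V'$ whose layers are within Frobenius distance $\omega$ of initialization satisfy

$$
|g_{V'}(x)-g_V(x)-\langle\nabla g_V(x),V'-V\rangle|\le O\big(\omega^{1/3}L^2\sqrt{m\log m}\big)\sum_{l<L}\|V_l'-V_l\|_2 .
$$

**(II)** (Arora et al., 2019, Theorem 3.1.) Let $w\sim\mathcal N(0,I_m)$ be independent of the hidden layers. If $m\ge\Omega(L^6\epsilon^{-4}\log(L/p'))$, then with probability at least $1-p'$,

$$
\Big|\tfrac2mw^\top\Psi(x)\Psi(x')^\top w+\mathbf h(x)^\top\mathbf h(x')-L\vartheta(x^\top x')-\psi_L(x^\top x')\Big|\le(L+1)\epsilon .
$$

**(III)** (Allen-Zhu et al., 2019, Lemma 7.3(a), for one input.) If $m\ge\Omega(L\log L)$, then with probability $1-e^{-\Omega(m/L)}$,

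$$
\|W_bD_{b-1}W_{b-1}\cdots D_aW_a\|_2=O(\sqrt L)\qquad(1\le a\le b\le L-1).
$$

*Proof of Lemma B.1.* Let $\epsilon$ be a small constant times $\zeta/(dL)$. We take a union bound over both encoders, all pairs of inputs and all pairs of output coordinates. Each event is allowed a failure probability $p'$ equal to a small constant times $p_0/(n^2d^2L)$. Only $\log(1/p')$ enters the width requirements, which all hold when $c_0$ is large.

**Forward pass.** Condition on two nonzero inputs $a,a'$ to a layer, with cosine $z$. The inner product of their outputs, divided by $\|a\|\|a'\|$, is an average of $m$ independent sub-exponential variables with mean $\psi(z)$. By Bernstein's inequality, its error is at most $\epsilon$ with probability $1-2e^{-\Omega(m\epsilon^2)}$. The same holds when $a=a'$.

So each layer multiplies squared norms by a factor in $[1-\epsilon,1+\epsilon]$ and maps the cosine to $\psi(z)+O(\epsilon)$. Since $\psi$ is $1$-Lipschitz,

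$$
\|\mathbf h_l(x_i)\|_2=1+O(L\epsilon),\qquad \mathbf h(x_i)^\top\mathbf h(x_j)=\Sigma_{ij}+O(L\epsilon). \tag{B.2}
$$

Given the hidden layers of both encoders, the columns of $\sqrt d\,\mathbf Y_0$ are independent centered Gaussians. Their covariance is within $O(L\epsilon)$ of $\mathbf\Sigma$ entrywise. Bernstein's inequality and the lower bound on $d$ give (a).

**Linearization.** Output coordinate $o$ of $f_W$ equals $g_V/\sqrt d$, where $V_l=W_l$ for $l<L$ and $V_L$ is $\sqrt{d/m}$ times row $o$ of $W_L$. Apply (I) to each coordinate with $\omega=2R/\sqrt\lambda$. Note that $d\le m$ and $m\omega^{2/3}L\ge m^{2/3}$. On the ball of radius $\omega$, the left side of (b) is then at most

$$
O\big(\omega^{1/3}L^2\sqrt{d\log m}\big)\sqrt\lambda\,\|W'-W\|_F\le\epsilon\sqrt\lambda\,\|W'-W\|_F . \tag{B.3}
$$

This proves (b).

Now let $\|W-W^{(0)}\|_F\le\omega/2$ and $\|Z\|_F=\omega/2$. Apply (B.3) to the pairs $(W^{(0)},W+Z)$, $(W^{(0)},W)$ and $(W,W+Z)$. Subtracting the last two remainders from the first leaves $(\Phi_i(W)-\Phi_i(W^{(0)}))Z$. Hence

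$$
\|\Phi_i(W)-\Phi_i(W^{(0)})\|_2\le4\epsilon\sqrt\lambda . \tag{B.4}
$$

**Tangent kernel.** Let $w_o$ be $\sqrt d$ times row $o$ of $W_L^{(0)}$. At initialization, entry $(o,o')$ of $\lambda^{-1}\Phi_i\Phi_j^\top$ equals

$$
\frac2{mL}w_o^\top\Psi(x_i)\Psi(x_j)^\top w_{o'}+\frac{2d}{mL}\mathbf 1_{o=o'}\,\mathbf h(x_i)^\top\mathbf h(x_j).
$$

For $o=o'$, this is $\Theta_{ij}+O(\epsilon)$, by (II) and (B.2).

For $o\ne o'$, put $B_l=D_{L-1}W_{L-1}\cdots W_{l+1}D_l$. Then $\Psi\Psi^\top=\sum_{l<L}\|\mathbf h_{l-1}\|_2^2B_lB_l^\top$, so (III) gives $\|\Psi(x_i)\|_2=O(L)$. Also $\|w_{o'}\|_2\le2\sqrt m$ with probability $1-e^{-\Omega(m)}$. Given everything except $w_o$, the entry is a centered Gaussian with standard deviation $O(L/\sqrt m)$. It is therefore $O(\epsilon)$ with probability at least $1-p'$.

The spectral error at initialization is thus $O(d\epsilon)\lambda$. Together with (B.4), this proves (c). ∎

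## C Proof of the No-Collapse Lemma

### C.1 Key Calculations

We use the notation of Section 5.2. Fact 1(a) and the block structure give

$$
|\mathbf G_t|_1\le4\mu_t,\qquad \|\mathbf H\mathbf G_t\|_{\infty\to\infty}\le2\mu_t . \tag{C.1}
$$

Define the potential

$$
N_t=\operatorname{tr}\big(\mathbf H^{-1}(\mathbf C_t-\mathbf\Sigma)\big).
$$

The next lemma holds for every realization of the gradients, however they depend on the initialization.

**Lemma C.1.** If $h\le1/4$, then the following hold.

(a) The diagonal blocks of $\mathbf C_t$ satisfy $C_t^q,C_t^k\succeq\rho\Theta$.

(b) We have $N_t\ge0$, and for every $s\le t$,

$$
\|\mathbf U_{t,s}\|_{\infty\to\infty}\le1+8u_t\Big(2+\frac2\rho\max_{r\le t}N_r\Big).
$$

(c) $N_{t+1}-N_t\le2h\langle\mathbf G_t,\mathbf C_t\rangle+32h^2\mu_t^2|\mathbf C_t|_\infty$.

*Proof.* Put

$$
\mathbf Z_t=\mathbf H^{1/2}\mathbf G_t\mathbf H^{1/2},\qquad \mathbf A_t=\mathbf H^{-1/2}\mathbf U_{t,0}\mathbf H^{1/2}=e^{h\mathbf Z_{t-1}}\cdots e^{h\mathbf Z_0}.
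$$

Each $\mathbf Z_t$ is symmetric and anticommutes with $\mathbf J$. Hence $e^{h\mathbf Z_t}\mathbf Je^{h\mathbf Z_t}=\mathbf J$, and

$$
\mathbf A_t\mathbf J\mathbf A_t^\top=\mathbf J,\qquad \mathbf A_t^{-1}=\mathbf J\mathbf A_t^\top\mathbf J,\qquad \|\mathbf A_t^{-1}\|_2=\|\mathbf A_t\|_2 . \tag{C.2}
$$

**(a)** Write $U_{11},U_{12},U_{21},U_{22}$ for the blocks of $\mathbf U_{t,0}$. The first identity in (C.2) says that $\mathbf U_{t,0}\mathbf J\mathbf H\mathbf U_{t,0}^\top=\mathbf J\mathbf H$. Its lower right block gives

$$
U_{22}\Theta U_{22}^\top=\Theta+\tfrac\alpha\beta U_{21}\Theta U_{21}^\top\succeq\Theta .
$$

By Lemma 4.5, $C_t^k\succeq U_{22}\Sigma U_{22}^\top\succeq\rho\Theta$. The upper left block gives the bound on $C_t^q$ in the same way.

**(b)** Let $\tilde{\mathbf\Sigma}=\mathbf H^{-1/2}\mathbf\Sigma\mathbf H^{-1/2}$ and $\mathbf B=\mathbf A_t^\top\mathbf A_t$. Then $\tilde{\mathbf\Sigma}\succeq\rho I$ and $N_t=\operatorname{tr}(\tilde{\mathbf\Sigma}(\mathbf B-I))$.

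By (C.2), $\mathbf B^{-1}=\mathbf J\mathbf B\mathbf J$. Since $\tilde{\mathbf\Sigma}$ commutes with $\mathbf J$, we get $\operatorname{tr}(\tilde{\mathbf\Sigma}\mathbf B)=\operatorname{tr}(\tilde{\mathbf\Sigma}\mathbf B^{-1})$. The matrix $\mathbf B+\mathbf B^{-1}-2I$ is positive semidefinite, so

$$
N_t=\tfrac12\operatorname{tr}\big(\tilde{\mathbf\Sigma}(\mathbf B+\mathbf B^{-1}-2I)\big)\ge\tfrac\rho2\max\big(0,\|\mathbf A_t\|_2^2-2\big).
$$

Thus $\|\mathbf A_r\|_2^2\le a$ for all $r\le t$, where $a=2+\frac2\rho\max_{r\le t}N_r$.

The rows of $\mathbf H^{1/2}$ have norm at most one. Using (C.2) again, for $r\le t$,

$$
|\mathbf U_{t,r}\mathbf H|_\infty=|\mathbf H^{1/2}\mathbf A_t\mathbf A_r^{-1}\mathbf H^{1/2}|_\infty\le a .
$$

With $\varphi(z)=(e^z-1)/z$, telescoping gives

$$
\mathbf U_{t,s}-I=\sum_{r=s}^{t-1}\mathbf U_{t,r+1}(\mathbf R_r-I)=h\sum_{r=s}^{t-1}(\mathbf U_{t,r+1}\mathbf H)\,\mathbf G_r\,\varphi(h\mathbf H\mathbf G_r).
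$$

By (C.1), $\|\varphi(h\mathbf H\mathbf G_r)\|_{\infty\to\infty}\le2$. The $r$-th term therefore contributes at most $h\cdot a\cdot4\mu_r\cdot2$ to the $\infty\to\infty$ norm. Summing proves (b).

**(c)** We have $N_{t+1}-N_t=\langle\mathbf R_t^\top\mathbf H^{-1}\mathbf R_t-\mathbf H^{-1},\mathbf C_t\rangle$, and

$$
\mathbf R_t^\top\mathbf H^{-1}\mathbf R_t-\mathbf H^{-1}=\mathbf H^{-1/2}(e^{2h\mathbf Z_t}-I)\mathbf H^{-1/2}=\sum_{j\ge1}\frac{(2h)^j}{j!}\mathbf G_t(\mathbf H\mathbf G_t)^{j-1}.
$$

The first term is $2h\mathbf G_t$. By (C.1), the rest have total $|\cdot|_1$ norm at most $2\sum_{j\ge2}(4h\mu_t)^j/j!\le32h^2\mu_t^2$. ∎

### C.2 Proof of Lemma 4.6

We prove four statements by induction over those $t\le T$ with $u_t\le u$.

1. Both $\|W^{(t)}-W^{(0)}\|_F$ and $\|\theta^{(t)}-\theta^{(0)}\|_F$ are at most $9\Gamma u_t/\sqrt\lambda$.
2. $N_t+4h\sum_{s<t}\hat F_s\le4\Lambda u_t+4ht/(1+T)$.
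3. $\|\mathbf U_{t,s}\|_{\infty\to\infty}\le\Gamma$ for all $s\le t$.
4. $\|\mathbf Y_t\|_{\rm row}\le3\Gamma$ and $|\mathbf Y_t\mathbf Y_t^\top-\mathbf C_t|_\infty\le\chi$.

Together with Lemma C.1(a) and $N_t\ge0$, these imply Lemma 4.6. They hold at $t=0$ by Lemma B.1(a), which also gives $\|\mathbf Y_0\|_{\rm row}\le2$. Assume that they hold up to time $t<T$, and that $u_{t+1}\le u$.

**Statement 1.** The query update is

$$
W^{(t+1)}-W^{(t)}=\eta\sum_j\Phi_j(W^{(t)})^\top(G_tK_t)_j ,
$$

where $(\cdot)_j$ denotes row $j$, viewed as a vector. The norms of these rows sum to at most $|G_t|_1\|K_t\|_{\rm row}\le6\Gamma\mu_t$. Lemma B.1(c) gives $\|\Phi_j(W^{(t)})\|_2\le\sqrt{2\lambda}$. Since $\eta\le h/\lambda$, the step has norm at most $9\Gamma h\mu_t/\sqrt\lambda$. The same argument applies to the keys, with $G_t^\top Q_t$ in place of $G_tK_t$. This proves statement 1 at time $t+1$.

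Both iterates now lie in the ball of Lemma B.1. Part (b) of that lemma contributes an output error of at most $9\zeta\Gamma h\mu_t$, and part (c) contributes at most $6\zeta\Gamma h\mu_t$. Thus

$$
\mathbf Y_{t+1}=\mathbf Y_t+h\mathbf H\mathbf G_t\mathbf Y_t+\mathbf E_t,\qquad \|\mathbf E_t\|_{\rm row}\le15\zeta\Gamma h\mu_t . \tag{C.3}
$$

By (C.1), $\|\mathbf R_t-I-h\mathbf H\mathbf G_t\|_{\infty\to\infty}\le4h^2\mu_t^2$. As $h\le\zeta$, it follows that

$$
\mathbf Y_{t+1}=\mathbf R_t\mathbf Y_t+\mathbf E_t',\qquad \|\mathbf E_t'\|_{\rm row}\le27\zeta\Gamma h\mu_t . \tag{C.4}
$$

**Statement 2.** Statement 3 at time $t$ gives $|\mathbf C_t|_\infty\le\Gamma^2$. Also $\langle\mathbf G_t,\mathbf Y_t\mathbf Y_t^\top\rangle=2\langle G_t,M_t\rangle$. Lemma C.1(c), statement 4 at time $t$, and (4.3) yield

$$
N_{t+1}-N_t\le4h\langle G_t,M_t\rangle+h\mu_t(8\chi+32h\Gamma^2)\le4h\big(\langle G_t,M_t\rangle+\mu_t\big).
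$$

By Fact 1(c) with $y=\Lambda-1$, this is at most $4h\big(\Lambda\mu_t+\frac1{1+T}-\hat F_t\big)$. Statement 2 follows at time $t+1$.

**Statement 3.** We now know that $N_r\le4(\Lambda u+1)$ for all $r\le t+1$. Apply Lemma C.1(b) and the definition of $\Gamma$.

**Statement 4.** Iterating (C.4) gives

$$
\|\mathbf Y_{t+1}-\mathbf U_{t+1,0}\mathbf Y_0\|_{\rm row}\le\sum_{s\le t}\|\mathbf U_{t+1,s+1}\mathbf E_s'\|_{\rm row}\le27\zeta u\Gamma^2\le1 .
$$

Since $\|\mathbf U_{t+1,0}\mathbf Y_0\|_{\rm row}\le2\Gamma$, we obtain $\|\mathbf Y_{t+1}\|_{\rm row}\le3\Gamma$. The row Gram matrices of $\mathbf Y_{t+1}$ and $\mathbf U_{t+1,0}\mathbf Y_0$ then differ entrywise by at most $5\Gamma\cdot27\zeta u\Gamma^2$. Finally,

$$
|\mathbf U_{t+1,0}(\mathbf Y_0\mathbf Y_0^\top-\mathbf\Sigma)\mathbf U_{t+1,0}^\top|_\infty\le\zeta\Gamma^2 .
$$

The two errors sum to at most $\chi$, which completes the induction. ∎

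## D The Descent Property

*Proof of Lemma 4.7.* Since $u_t\le u-1$, we have $u_{t+1}\le u$ for every batch, so (C.3) applies. Write $\Delta Q$, $\Delta K$ and $\Delta M$ for the changes during step $t$. The rows of $\Delta Q$ and $\Delta K$ have norm at most $9\Gamma h\mu_t$. Since

$$
\Delta M=\Delta Q\,K_t^\top+Q_t\Delta K^\top+\Delta Q\,\Delta K^\top,
$$

we get $|\Delta M|_\infty\le55\Gamma^2h\mu_t\le\frac12$.

Substitute (C.3) into the first two terms, and replace $Q_tQ_t^\top$ and $K_tK_t^\top$ by $C_t^q$ and $C_t^k$. This gives

$$
\Delta M=h\big(\alpha\Theta G_tC_t^k+\beta C_t^qG_t\Theta\big)+\mathcal E,
$$

where

$$
|\mathcal E|_\infty\le\big(90\zeta\Gamma^2+81h\Gamma^2+4\chi\big)h\mu_t\le715\,\zeta u\Gamma^3h\mu_t .
$$

The three contributions come from $\mathbf E_t$, from $\Delta Q\,\Delta K^\top$, and from the two replacements.

Apply Fact 1(a) and (b) to the task $\mathcal D$:

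$$
F_{t+1}\le F_t-h\big\langle\bar G_t,\ \alpha\Theta G_tC_t^k+\beta C_t^qG_t\Theta\big\rangle+(2\cdot715+4\cdot55^2)\,\zeta u\Gamma^4h\bar\mu_t\mu_t .
$$

By (4.3), the last term is at most $\frac12\kappa h\bar\mu_t\mu_t$. The matrices $\bar G_t,C_t^q,C_t^k$ are determined before step $t$, while $\mathbb E_tG_t=\bar G_t$ and $\mathbb E_t\mu_t=\bar\mu_t$. Hence

$$
\mathbb E_tF_{t+1}\le F_t-h\alpha\operatorname{tr}(\bar G_t^\top\Theta\bar G_tC_t^k)-h\beta\operatorname{tr}(\bar G_t\Theta\bar G_t^\top C_t^q)+\tfrac12\kappa h\bar\mu_t^2 .
$$

By Lemma C.1(a) and Fact 1(d), each trace is at least

$$
\rho\,\|\Theta^{1/2}\bar G_t\Theta^{1/2}\|_F^2\ge\rho\nu^2\bar\mu_t^2=\kappa\bar\mu_t^2 .
$$

Since $\alpha+\beta\ge1$, the lemma follows. ∎
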